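\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acqf}{\rho\textnormal{KG}}
\newcommand{\VaR}{\textnormal{VaR}}
\newcommand{\CVaR}{\textnormal{CVaR}}

\title{Sharp Error Bounds for Gradient Estimation in\\ Bayesian Optimization of Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
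We study the nested Monte Carlo estimator of the gradient of $\acqf$, the knowledge gradient for VaR and CVaR, built from $K$ fantasy models, $L$ environmental samples and $M$ sample paths per fantasy. The existing consistency result covers a scalar environmental variable, assumes a unique inner solution, and gives no rate. We prove mean square consistency in every dimension, with inner solutions that may be non-unique, approximate, and computed from the same samples as the gradient. For smooth kernels, the mean squared error integrated over the candidates is of order $K^{-1}+L^{-1/2}+M^{-1/2}$, up to logarithms that are absent for finite decision sets. A single analytic example shows that all three exponents are sharp. With noise-free evaluations the usual estimator can have infinite integrated error, and we give a modification that satisfies the same bounds.
\end{abstract}

\section{Introduction}

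Risk averse Bayesian optimization (BO) seeks a decision $x$ that minimizes $\rho[F(x,W)]$, where $F$ is expensive to evaluate, $W$ is a random environment, and $\rho$ is Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR). Cakmak, Astudillo, Frazier and Zhou \cite{CAFZ} model $F$ by a Gaussian process (GP) and select each evaluation by maximizing the acquisition function $\acqf$. They estimate its gradient by simulating $K$ outcomes of the next evaluation. For each outcome, they draw $M$ posterior sample paths at $L$ values of $W$, minimize the average empirical risk over $x$, and differentiate with the minimizer held fixed.

Proposition 1 of \cite{CAFZ} states that this estimator is asymptotically unbiased and consistent. Its formal version treats a scalar $W$ with a positive continuous density. It assumes that the inner solution is unique and that the fantasy sample paths are differentiable in the candidate, and its proof evaluates the estimator at the exact inner solution. This leaves out the benchmark problems of \cite{CAFZ}, where $W$ has two or three coordinates, and does not say how $K$, $L$ and $M$ affect the error.

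The inner solutions turn out to determine the rate. Suppose that two decisions are almost tied but respond differently to a change in the candidate. A small sampling error can then select the wrong one. This barely changes the acquisition value, yet it changes the gradient by a constant amount. We do not exclude such ties by assumption. Instead, we bound their total effect over the candidate space. We make the following contributions.
\begin{itemize}
\item We prove asymptotic unbiasedness and mean square consistency, for $W$ of any dimension, at every interior candidate where $\nabla\acqf$ exists. For CVaR, $W$ may have any compactly supported distribution.
\item We bound the integrated mean squared error by $K^{-1}+L^{-1/2}+M^{-1/2}$, up to logarithms, with no uniqueness, margin or growth condition on the inner problem. With exact inner solutions, the case analyzed in \cite{CAFZ}, we obtain $K^{-1}+L^{-1}$ for every $M\ge1$.
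\item We prove a matching lower bound on a fixed problem, for both risk measures and every risk level.
\item We show that differentiating the Cholesky factor can give infinite integrated error when evaluations are noise-free, and that a rank-one substitute for this derivative restores the bounds.
\end{itemize}

Section \ref{sec-background} reviews related work. Sections \ref{sec-setup} and \ref{sec-model} describe the problem and the model, Section \ref{sec-gradient} states the results, and Section \ref{sec-conclusion} discusses their limits. All proofs are in the supplement, which follows the conclusion.

\section{Background}\label{sec-background}

\subsection{Bayesian optimization}

Gradient estimators based on the envelope theorem \cite{MS} were developed for the knowledge gradient in \cite{WPWF,TF}. There the inner objective is a posterior mean, which is available without sampling GP paths. Balandat et al.\ \cite{BoTorch} prove convergence of the values and maximizers of sample average approximations (SAA) of acquisition functions. Regret bounds for VaR optimization, such as \cite{NDLJ}, concern other acquisition functions.

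After \cite{CAFZ}, the closest work we know is that of Yang et al.\ \cite{Yang}. They bound the error of multilevel estimators of look-ahead acquisition functions and their gradients, with a term of order $1/M$ in the inner sample size. Their assumptions include Lipschitz derivatives and locally quadratic behavior at the optimum. Empirical risk measures are only piecewise linear, and Proposition \ref{prop-lower} shows that the order $1/M$ fails in general for the estimator studied here.

\subsection{Risk measures and their gradients}

For a random variable $X$ and $\alpha\in(0,1)$, we write
\[
\VaR_\alpha[X]=\inf\{t:\Pp(X\le t)\ge\alpha\},\qquad
\CVaR_\alpha[X]=\frac1{1-\alpha}\int_\alpha^1\VaR_s[X]\,ds .
\]
Both are monotone and satisfy $\rho[X+c]=\rho[X]+c$. Pathwise estimators of their gradients are analyzed in \cite{Hong,HongLiu,JiangFu}, nested versions in \cite{CWZ}, and finite-difference estimators for distortion risk measures in \cite{CHH}. These results require regularity of the distribution of the loss, and do not involve an inner minimization. The restriction to scalar $W$ in \cite{CAFZ} comes from checking such regularity along each sample path. We avoid that step by differentiating a Gaussian density, as in the likelihood ratio method \cite{Glynn}.

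We also use two ideas from convex analysis. For weakly convex functions, an error $\eps$ in values gives an error of order $\sqrt\eps$ in the graphs of the subdifferentials, a fact applied to SAA by Davis and Drusvyatskiy \cite{DD}. Integrated bounds on the difference between gradients of convex functions are proved in \cite{CCM,DM} by restricting to lines. Lemma \ref{lem-convex} is a bound of the latter kind for approximate subgradients. We need this form because the SAA of $\acqf$ need not be weakly convex.

\section{Problem setup}\label{sec-setup}

Let $\X\subset\R^{d_\X}$ be compact, and let $W$ have compact support $\W\subset\R^{d_\W}$. The candidate $u$, that is, the next point to evaluate, ranges over a compact convex set $\U\subset\R^d$ with nonempty interior, where $d=d_\X+d_\W$. The usual case is a box $\U=\X\times\W$. We fix a compact box $\mathcal D$ containing both $\U$ and $\X\times\W$.

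\begin{assumption}\label{as-risk}
Either $\rho=\CVaR_\alpha$; or $\rho=\VaR_\alpha$, $W$ has a density, and there is a constant $c_W$ such that
\begin{equation}\label{eq-cheeger}
\E|f(W)-f(W')|\le c_W\,\E|\nabla f(W)|
\end{equation}
for all Lipschitz $f$, where $W'$ is an independent copy of $W$.
\end{assumption}

Inequality \eqref{eq-cheeger} holds for every log-concave density \cite{Bobkov}. By comparison with the uniform density, it also holds for any density bounded above and away from zero on a convex body. This includes positive continuous densities on a compact interval.

\section{Statistical model}\label{sec-model}

We condition throughout on the first $n$ evaluations, so that $F$ is a GP with posterior mean $\mu$ and covariance $\Sigma$. Evaluating $u$ returns $F(u)+\sigma N_0$, with $N_0$ an independent standard normal. Define
\[
s(u)=\sqrt{\Sigma(u,u)+\sigma^2},\quad
Z_u=\frac{F(u)-\mu(u)+\sigma N_0}{s(u)},\quad
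g(x,u,z)=\E\big[\rho[F(x,W)]\mid Z_u=z\big].
\]
With $Z$ standard normal, the acquisition function of \cite{CAFZ} is
\[
\acqf(u)=\min_{x\in\X}\E\big[\rho[F(x,W)]\big]-\E\Big[\min_{x\in\X}g(x,u,Z)\Big].
\]

\begin{assumption}\label{as-paths}
The sample paths of $F$ are continuously differentiable on a neighborhood of $\mathcal D$.
\end{assumption}

We call the kernel \emph{smooth} if, in addition, $\Sigma$ is four times continuously differentiable there. The Mat\'ern $5/2$ and squared exponential kernels are smooth.

Draw $w_1,\dots,w_L$ independently from the law of $W$. For $y\in\R^L$ with ordered coordinates $y_{(1)}\le\dots\le y_{(L)}$, let $\widehat\rho(y)$ be $y_{(\lceil L\alpha\rceil)}$ for VaR, and the average of $y_{(\lceil L\alpha\rceil)},\dots,y_{(L)}$ for CVaR.\footnote{When $L\alpha$ is an integer, the CVaR estimator of \cite{CAFZ} is this average times a factor $1+O(1/L)$. The factor affects none of our results.} Thus $\widehat\rho(y)=\beta(y)^\top y$, where the probability vector $\beta(y)$ is determined by a permutation that sorts $y$. Ties may be broken arbitrarily.

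We allow a diagonal jitter $\tau^2I$ with $0\le\tau\le1/L$; the estimator of \cite{CAFZ} has $\tau=0$. For a decision $x$ and a candidate $u$, put
\[
b_l=\frac{\Sigma((x,w_l),u)}{s(u)},\qquad
S=\big[\Sigma((x,w_l),(x,w_m))\big]_{l,m}+\tau^2I-bb^\top .
\]
Let $C$ be the Cholesky factor of $S$, with a zero column at each zero pivot. Given $Z_u=z$, a sample path and its empirical risk are
\begin{equation}\label{eq-sample}
Y=\mu(x,w_{1:L})+bz+C\zeta,\qquad \rr=\widehat\rho(Y),\qquad \zeta\sim N(0,I_L).
\end{equation}

\begin{assumption}\label{as-noise}
Either $\sigma>0$, or $\sigma=0$ and the following two conditions hold. The reproducing kernel Hilbert space (RKHS) of $\Sigma$ contains a function that depends only on $x$ on $\mathcal D$ and is positive on $\U$. For each $u\in\U$, almost surely, $S$ is positive definite for all $x\in\X$.
\end{assumption}

Remark \ref{rem-matern} describes when the noise-free conditions hold for Mat\'ern priors.

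\section{The gradient of $\acqf$}\label{sec-gradient}

\subsection{The estimator}

From here on, $\nabla$ and $\partial_k$ act on $u$ unless stated otherwise. The gradient sample $\dd\in\R^d$ associated with \eqref{eq-sample} has coordinates
\begin{equation}\label{eq-derivative}
\dd_k=\beta(Y)^\top\dot Y_k,\qquad
\dot Y_k=z\,\partial_kb+\dot C_k\zeta,\qquad
\dot C_k=\begin{cases}\partial_kC,&\sigma>0,\\ -b\,(C^{-1}\partial_kb)^\top,&\sigma=0.\end{cases}
\end{equation}
Draw standard normal base samples $Z^i\in\R$ and $\zeta^{ij}\in\R^L$, for $i\le K$ and $j\le M$, independently of each other and of $w_{1:L}$. Let $\bar\rr^i(x)$ and $\bar\dd^i(x)$ be the averages over $j$ of $\rr$ and $\dd$, evaluated at $(z,\zeta)=(Z^i,\zeta^{ij})$. The estimator is
\begin{equation}\label{eq-estimator}
G(u)=-\frac1K\sum_{i=1}^K\bar\dd^i(x^i),\qquad\text{where}\qquad
\bar\rr^i(x^i)\le\inf_{x\in\X}\bar\rr^i(x)+\eta .
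\end{equation}
Here $\eta\ge0$ is the tolerance of the inner solver, and the $x^i\in\X$ may be any measurable functions of $u$ and all the samples. For $\sigma>0$ and $\tau=\eta=0$, this is the estimator of \cite{CAFZ}. Section \ref{sec-noisefree} explains the change for $\sigma=0$.

\subsection{Error bounds}

Let $\lambda_u=\min\{1,\inf_{x\in\X}\lambda_{\min}(S)\}$ and $\ell=\log(2LM)+\sup_{u\in\U}\E\log(1/\lambda_u)$, and set
\[
\eps=\begin{cases}
\eta+L^{-1/2}+M^{-1/2},&\X\text{ finite},\\[2pt]
\eta+\sqrt{\log(2L)/L}+\sqrt{\ell/M},&\text{otherwise}.
\end{cases}
\]
We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on the GP, $\sigma$, $\rho$, the law of $W$, and the sets $\X$, $\U$ and $\mathcal D$.

\begin{proposition}\label{prop-main}
Let Assumptions \ref{as-risk}--\ref{as-noise} hold. Then $\acqf$ is Lipschitz on $\U$, so the set $\U_0$ of interior points where it is differentiable has full measure in $\U$. Moreover:
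\begin{enumerate}
\item[(a)] For every $u\in\U_0$, $\E G(u)\to\nabla\acqf(u)$ as $\eps\to0$, uniformly in $K$. If also $K\to\infty$, then $\E|G(u)-\nabla\acqf(u)|^2\to0$.
\item[(b)] If the kernel is smooth and $\eps\le1$, then
\begin{equation}\label{eq-main}
\int_\U\E|G(u)-\nabla\acqf(u)|^2\,du\ \lesssim\ \frac1K+\eps .
\end{equation}
For almost every $u$, the integrand obeys the same bound with a constant depending on $u$.
\item[(c)] Suppose instead that $x^i=x^*(Z^i)$, where $x^*(z)$ is any measurable choice of a minimizer of $g(\cdot,u,z)$. Then, uniformly over $u\in\U_0$ and $M\ge1$,
\[
|\E G(u)-\nabla\acqf(u)|^2\lesssim\frac1L,\qquad
\E|G(u)-\nabla\acqf(u)|^2\lesssim\frac1K+\frac1L .
\]
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem-matern}
The conditioning of $S$ enters only through a logarithm. For any kernel, the choice $\tau=1/L$ gives $S\succeq L^{-2}I$, so $\ell\lesssim\log(2LM)$. The same bound holds with $\tau=0$ if the prior is Mat\'ern with smoothness $\nu>1$, $W$ has a bounded density, and either $\sigma>0$ or no candidate in $\U$ has a previously evaluated $x$ component. Assumption \ref{as-noise} then holds as well; see Section \ref{sec-matern}. In these cases, $\eps\to0$ whenever $\eta\to0$, $L\to\infty$ and $\log L=o(M)$.
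\end{remark}

\begin{remark}
If $\W$ is finite, one may enumerate it, take $\tau=0$, and let $\widehat\rho$ be the exact risk of the weighted distribution. The error in Lemma \ref{lem-environment} is then zero and the other proofs are unchanged. Proposition \ref{prop-main} then holds for both risk measures without Assumption \ref{as-risk}, and without the terms that decay in $L$.
\end{remark}

\subsection{A matching lower bound}

Consider choosing the size $x\in\X=[0,1]$ of a position with an uncertain unit loss. Let $W$ have the log-concave density $p(w)=\cos^2(\pi w/2)$ on $\W=[-1,1]$. Take $\U=\X\times\W$, $n=0$, $\sigma=1$, and
\begin{equation}\label{eq-example}
F(x,w)=xH(w),\qquad \E H(w)=w-a,\qquad \operatorname{Cov}(H(w),H(w'))=1+e^{-(w-w')^2}.
\end{equation}
The constant $a$ is chosen so that $\E[\rho[H(W)]]=0$. Take $\tau=\eta=0$. The exact and sampled inner objectives are linear in $x$, so we use the minimizer $x^i=\one\{\bar\rr^i(1)<0\}$.

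\begin{proposition}\label{prop-lower}
For either risk measure and every $\alpha\in(0,1)$, there is $L_0$ such that, in problem \eqref{eq-example}, for all $K\ge1$ and $L,M\ge L_0$,
\[
\int_\U\E|G(u)-\nabla\acqf(u)|^2\,du\ \asymp\ \frac1K+\frac1{\sqrt L}+\frac1{\sqrt M}.
\]
\end{proposition}

Comparison with Proposition \ref{prop-main}(c) shows that the two square roots are caused by solving the inner problem on samples. In this example, balancing the three errors requires $L$ and $M$ of order $K^2$.

\subsection{Noise-free evaluations}\label{sec-noisefree}

When $\sigma=0$, the matrix $S$ becomes singular as $u$ approaches a point $(x,w_l)$, and the limit of $C$ can depend on the direction of approach.

\begin{proposition}\label{prop-noisefree}
Let $\X=\{0\}$, let $W$ be uniform on $\W=[-1,1]^2$, and let $\U=[0,1]\times\W$. Let $F(x,w)=H(w)$ be centered with covariance $1+e^{-|w-w'|^2}$, and take $\sigma=\tau=0$. Then Assumptions \ref{as-risk}--\ref{as-noise} hold and $\acqf\equiv0$. If $\dot C_k=\partial_kC$ is used in \eqref{eq-derivative}, then $\int_\U\E|G(u)|^2du=\infty$ for all $K,M\ge1$ and $L\ge2$.
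\end{proposition}

For positive definite $S$, every solution of $\dot C_kC^\top+C\dot C_k^\top=\partial_kS$ gives a gradient sample with the same mean. This freedom in Gaussian pathwise derivatives was used by Jankowiak and Obermeyer \cite{JO}. The rank-one solution in \eqref{eq-derivative} takes one triangular solve, and its rows stay bounded however close $S$ is to being singular.

\section{Conclusion}\label{sec-conclusion}

We have shown that the gradient of $\acqf$ can be estimated consistently in any dimension, and have identified the sharp exponents of the integrated error. The analysis assumes independent base samples and inner problems solved globally to a given tolerance. The lower bound concerns the estimator \eqref{eq-estimator} and its integrated error, so faster convergence remains possible at individual candidates or with other estimators. For infinite decision sets, we do not know whether the logarithms, and with them the condition $\ell=o(M)$, can be removed.

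\appendix

\section{Supplement: proofs of theoretical results}

\subsection{Notation and standard facts}

We write $\Pi(z)$ for a bound of the form $c(1+|z|)^c$, where $c$ is as in the definition of $\lesssim$ and may change between occurrences. The $L^2$ norm of a random variable is $\|\cdot\|_2$, and $\|\cdot\|_F$ is the Frobenius norm.

We use three facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ \cite[Chapters 2 and 5]{Vershynin}.
\begin{itemize}
\item A centered $1$-Lipschitz function of a standard normal vector has norm $O(1)$.
\item A centered average of $M$ independent copies of $X$ has norm $O(\|X\|_{\psi_2}/\sqrt M)$.
\item For any $X_1,\dots,X_m$, we have $\E\max_jX_j^2=O(\log(2m)\max_j\|X_j\|_{\psi_2}^2)$.
\end{itemize}
The differential of the Cholesky map at a positive definite $S=CC^\top$ is \cite{Murray}
\begin{equation}\label{eq-chol}
dC=C\,\Phi(C^{-1}\,dS\,C^{-\top}),
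\end{equation}
where $\Phi$ keeps the strictly lower triangle and half of the diagonal. In particular, $\|\Phi(A)\|_F\le\|A\|_F$.

Let $\mathcal H$ be the closed span in $L^2$ of $N_0$ and the variables $F(t)-\mu(t)$, with inner product $\langle\cdot,\cdot\rangle$. By Fernique's theorem, $\|F\|_{C^1}:=\sup_{t\in\mathcal D}(|F(t)|+|\nabla_tF(t)|)$ has moments of all orders. Dominated convergence then shows that $\mu$ and the $\mathcal H$-valued maps $t\mapsto F(t)-\mu(t)$ and $u\mapsto Z_u$ are $C^1$. Let $\omega(t)\ge t$ be a nondecreasing modulus of continuity of $\nabla Z_u$ on $\U$. For a smooth kernel we may take $\omega(t)\lesssim t$.

Assumption \ref{as-noise} provides a standard normal $N\in\mathcal H$, a bounded function $\chi$, and $c_0>0$ such that
\begin{equation}\label{eq-direction}
\operatorname{Cov}(F(x,w),N)=\chi(x)\ \text{ on }\X\times\W,\qquad
\langle Z_u,N\rangle\ge c_0\ \text{ near }\U .
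\end{equation}
If $\sigma>0$, take $N=N_0$ and $\chi=0$. If $\sigma=0$, normalize the element of $\mathcal H$ that represents the given RKHS function.

Let $\zeta'\sim N(0,I_L)$ be independent of everything else, and put
\[
h_x=\rho[F(x,W)],\qquad
\widehat h_x=\widehat\rho(F(x,w_{1:L})+\tau\zeta'),\qquad
g_L(x,u,z)=\E[\widehat h_x\mid Z_u=z,w_{1:L}].
\]
Then $g_L=\E_\zeta\rr$. For $\theta\in\mathcal H$, the law of $F$ given $\theta=z$ is that of $F+\operatorname{Cov}(F,\theta)(z-\theta)/\|\theta\|_2^2$. Hence
\begin{equation}\label{eq-condmoment}
\E\big[\|F\|_{C^1}^2\mid\theta=z\big]\le\Pi(z)\qquad\text{whenever }c_0\le\|\theta\|_2\le1 .
\end{equation}
In particular, $g$ is Lipschitz in $x$ and attains its minimum on $\X$.

\subsection{Smoothness in the candidate}

\begin{lemma}\label{lem-smooth}
The functions $g$ and $g_L$ are differentiable in $u$. For $x\in\X$ and $u,u'\in\U$, we have $|\nabla g(x,u,z)|\le\Pi(z)$ and
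\begin{gather}
|g(x,u',z)-g(x,u,z)-\nabla g(x,u,z)\cdot(u'-u)|\le\Pi(z)\,|u'-u|\,\omega(|u'-u|),\label{eq-taylor}\\
\big(|g_L-g|^2+|\nabla g_L-\nabla g|^2\big)(x,u,z)\le\Pi(z)\,\E[(\widehat h_x-h_x)^2\mid Z_u=z,w_{1:L}].\label{eq-transfer}
\end{gather}
\end{lemma}

\begin{proof}
Fix $x$, $z$ and $w_{1:L}$. For $\theta\in\mathcal H$, write $\theta^\circ=\theta-\langle\theta,N\rangle N$. Let $h$ be $h_x$ or $\widehat h_x$. Both $\rho$ and $\widehat\rho$ commute with adding a constant. By \eqref{eq-direction}, we can therefore write $h=h^\circ+\chi(x)N$, where $h^\circ$ and all the $\theta^\circ$ are jointly independent of $N$.

Let $\varphi$ be the standard normal density. For $\theta$ in the convex set $\mathcal K=\{\|\theta\|_2\le1,\ \langle\theta,N\rangle\ge c_0\}$, define
\[
c_\theta=\langle\theta,N\rangle,\qquad N_\theta=\frac{z-\theta^\circ}{c_\theta},\qquad
q_\theta=\frac{\varphi(N_\theta)}{c_\theta\,\varphi(z)},\qquad \Gamma(\theta)=\E[h^\circ q_\theta].
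\]
Let $\Psi(N)$ be a function of $N$ and of the variables marked $\circ$. The change of variables from $N$ to $\theta$ gives
\begin{equation}\label{eq-bayes}
\E[\Psi(N_\theta)q_\theta]=m_\theta\,\E[\Psi(N)\mid\theta=z],\qquad
m_\theta=\frac{\varphi(z/\|\theta\|_2)}{\|\theta\|_2\,\varphi(z)}\le\frac1{c_0}.
\end{equation}
Since $\|Z_u\|_2=1$, it follows that
\begin{equation}\label{eq-representation}
\E[h\mid Z_u=z]=\Gamma(Z_u)+\chi(x)\langle Z_u,N\rangle z .
\end{equation}

Differentiate in $\theta$ along a unit vector $v\in\mathcal H$, and put $A=v^\circ+\langle v,N\rangle N_\theta$. Then
\[
c_\theta'=\langle v,N\rangle,\qquad N_\theta'=-\frac A{c_\theta},\qquad
A'=-\frac{\langle v,N\rangle A}{c_\theta},\qquad
q_\theta'=q_\theta\,\frac{N_\theta A-\langle v,N\rangle}{c_\theta}.
\]
Thus $q_\theta''/q_\theta$ is a polynomial of degree four in $(N_\theta,A)$ with bounded coefficients. For fixed $z$, both derivatives of $q_\theta$ are bounded by a multiple of $(1+|v^\circ|)^2$, uniformly on $\mathcal K$. We may therefore differentiate twice under the expectation, and \eqref{eq-bayes} gives
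\begin{equation}\label{eq-score}
D\Gamma(\theta)v=\frac{m_\theta}{c_\theta}\,\E\big[h^\circ(Nv-\langle v,N\rangle)\mid\theta=z\big].
\end{equation}
The second derivative has the same form, with a quartic polynomial in $(N,v)$.

Given $\theta=z$, the variables $N$ and $v$ are Gaussian with variances at most $1$ and means at most $|z|/c_0$ in absolute value. By Cauchy--Schwarz, both derivatives of $\Gamma$ are at most $\Pi(z)\E[(h^\circ)^2\mid\theta=z]^{1/2}$ in absolute value. This is at most $\Pi(z)$ by \eqref{eq-condmoment}. Taylor's formula on the segment from $Z_u$ to $Z_{u'}$, combined with \eqref{eq-representation}, proves differentiability, the gradient bound and \eqref{eq-taylor}.

The terms $\chi(x)N$ cancel in $\widehat h_x-h_x$. Applying \eqref{eq-score} to this difference gives the gradient part of \eqref{eq-transfer}. The value part is Jensen's inequality.
\end{proof}

\subsection{Sampling the environment}

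\begin{lemma}\label{lem-environment}
For every $x\in\X$ and $u\in\U$,
\[
\E[(\widehat h_x-h_x)^2\mid Z_u=z]\le\frac{\Pi(z)}L,\qquad
\E\Big[\sup_{x\in\X}(\widehat h_x-h_x)^2\,\Big|\,Z_u=z\Big]\le\Pi(z)\frac{\log(2L)}L .
\]
\end{lemma}

\begin{proof}
The jitter changes $\widehat h_x$ by at most $\tau|\zeta'|$, which has second moment at most $1/L$. We may thus take $\tau=0$. Fix the path $F$ and put $f=F(x,\cdot)$. Let $D$ be the supremum distance between the distribution function of $f(W)$ and its empirical version. The inequality $\Pp(D>t)\le2e^{-2Lt^2}$ \cite{Massart} gives $\|D\|_{\psi_2}\lesssim L^{-1/2}$. We claim that
\begin{equation}\label{eq-ks}
|\widehat h_x-h_x|\lesssim\|F\|_{C^1}(D+1/L).
\end{equation}

For CVaR, the $L^1$ distance between the two quantile functions equals that between the distribution functions, and is at most $2\|F\|_{C^1}D$. Also, $\widehat h_x$ is the empirical CVaR at level $(\lceil L\alpha\rceil-1)/L\in[\alpha-1/L,\alpha)$. These two observations give \eqref{eq-ks}.

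For VaR, let $q$ be the quantile function of $f(W)$. For $0<\alpha_1<\alpha_2<1$, apply \eqref{eq-cheeger} to $f$ truncated to $[q(\alpha_1),q(\alpha_2)]$. The truncation equals its lower limit with probability at least $\alpha_1$, and its upper limit with probability at least $1-\alpha_2$. Its gradient vanishes almost everywhere outside $\{q(\alpha_1)<f<q(\alpha_2)\}$, a set of probability at most $\alpha_2-\alpha_1$. Hence
\[
\alpha_1(1-\alpha_2)\,(q(\alpha_2)-q(\alpha_1))\le c_W\|F\|_{C^1}(\alpha_2-\alpha_1).
\]
If $D\le\min\{\alpha,1-\alpha\}/2$, then $q(\alpha-D)\le\widehat h_x\le q(\alpha+D)$, and \eqref{eq-ks} follows. For larger $D$, it follows from $|\widehat h_x-h_x|\le2\|F\|_{C^1}$.

Given $F$, the error therefore has sub-Gaussian norm $\lesssim\|F\|_{C^1}/\sqrt L$. It is also $2\|F\|_{C^1}$-Lipschitz in $x$. The maximal inequality on an $L^{-1/2}$-net of $\X$ bounds the second moment of its supremum by a multiple of $\|F\|_{C^1}^2\log(2L)/L$. Since $w_{1:L}$ is independent of $(F,Z_u)$, both claims follow from \eqref{eq-condmoment}.
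\end{proof}

\subsection{Sampling the paths}

We first bound one gradient sample, independently of $L$ and of the conditioning of $S$.

\begin{lemma}\label{lem-single}
Fix $x,u,z$ and $w_{1:L}$, with $S$ positive definite if $\sigma=0$. Then $\|\dot Y_k\|_\infty$ has sub-Gaussian norm $\lesssim1+|z|$, and $\E_\zeta\dd=\nabla g_L(x,u,z)$.
\end{lemma}

\begin{proof}
Put $\xi_l=F(x,w_l)-\mu(x,w_l)+\tau\zeta_l'$. Then $\|\xi_l\|_2\lesssim1$ and $b_l=\langle\xi_l,Z_u\rangle$, so $\|b\|_\infty+\|\partial_kb\|_\infty\lesssim1$. For the first claim, it suffices to find a matrix $B$ with $\|B\|_F\lesssim1$ and $\|\dot C_k\zeta\|_\infty\lesssim|B\zeta|$. Indeed, $|B\zeta|$ has mean and Lipschitz constant at most $\|B\|_F$.

\emph{The case $\sigma>0$.} Apply Gram--Schmidt to $\xi_1,\dots,\xi_L$, skipping dependent vectors. This gives orthonormal $v_1,\dots,v_m$ with $\xi=Rv$, where $R$ does not depend on $u$ and has rows of bounded Euclidean norm. Put $a_j=\langle Z_u,v_j\rangle$. The $v_j$ are orthogonal to $N=N_0$, so Bessel's inequality gives
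\[
|a|^2\le1-c_0^2,\qquad |\partial_ka|\le\|\partial_kZ_u\|_2\lesssim1 .
\]
We have $b=Ra$ and $S=R(I-aa^\top)R^\top$. Delete the zero columns of $C$ and the matching coordinates of $\zeta$. By uniqueness of the Cholesky factor, $C=RT$, where $T$ is the Cholesky factor of $I-aa^\top$. The operator norms of $T$ and $T^{-1}$ are at most $1$ and $1/c_0$. Thus \eqref{eq-chol} gives $\|\partial_kT\|_F\le2|\partial_ka|/c_0^2$, and we take $B=\partial_kT$.

Next, $Y=\mu(x,w_{1:L})+R(az+T\zeta)$. If two rows of $R$ differ, the corresponding coordinates of $Y$ are almost surely distinct. If the rows agree, the difference of these coordinates does not depend on $u$. Almost surely, then, any permutation that sorts $Y$ at $u$ also sorts it nearby, and $\nabla\rr=\dd$. As $\rr$ is locally Lipschitz in $u$ with an integrable constant, dominated convergence gives $\E_\zeta\dd=\nabla g_L$.

\emph{The case $\sigma=0$.} Here $S$ is the Gram matrix of the variables $\xi_l-b_lZ_u$. Since $\partial_kZ_u\perp Z_u$, their inner products with $\partial_kZ_u$ are the numbers $\partial_kb_l$. Therefore $|C^{-1}\partial_kb|$ is the norm of the projection of $\partial_kZ_u$ onto their span, and is $\lesssim1$. We take $B=(C^{-1}\partial_kb)^\top$.

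Moreover, $\dot C_kC^\top+C\dot C_k^\top=-b\,\partial_kb^\top-\partial_kb\,b^\top=\partial_kS$. The mean and covariance of $Y+t\dot Y_k$ thus agree, to first order in $t$, with those of $Y$ at $u+te_k$. The expectation of $\widehat\rho$ under a nondegenerate Gaussian law is smooth in the mean and covariance. Since $Y$ almost surely has no ties,
\[
\partial_kg_L=\frac d{dt}\E_\zeta\,\widehat\rho(Y+t\dot Y_k)\Big|_{t=0}=\E_\zeta\dd_k.\qedhere
\]
\end{proof}

Because $x^i$ depends on the samples, we need a bound that is uniform in $x$. The function $x\mapsto\dd$ can jump whenever the ordering of $Y$ changes, so the next proof also controls near ties.

\begin{lemma}\label{lem-uniform}
If $\eps<\infty$, then for every $u\in\U$ and $i\le K$,
\[
\E\Big[\sup_{x\in\X}\big(|\bar\rr^i(x)-g(x,u,z)|^2+|\bar\dd^i(x)-\nabla g(x,u,z)|^2\big)\,\Big|\,Z^i=z\Big]\le\Pi(z)\,\eps^2 .
\]
\end{lemma}

\begin{proof}
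By \eqref{eq-transfer} and Lemma \ref{lem-environment}, it suffices to prove this with $g_L$ in place of $g$. Condition also on $w_{1:L}$. The rows of $C$ have bounded norm, so $\rr$ is Lipschitz in $\zeta$ with constant $\lesssim1$. Together with Lemma \ref{lem-single}, this shows that for each $x$, both $\bar\rr^i(x)-g_L$ and $\bar\dd_k^i(x)-\partial_kg_L$ have sub-Gaussian norm at most $\Pi(z)/\sqrt M$. This settles the case of finite $\X$.

For infinite $\X$, put $\Lambda=2LM/\lambda_u$, which is almost surely finite. The entries of $\mu(x,w_{1:L})$, $b$, $\partial_kb$ and $S$ are bounded and Lipschitz in $x$, with constants $\lesssim1$. On the convex set $\{\lambda_uI\preceq S\preceq cLI\}$, formula \eqref{eq-chol} bounds the first two derivatives of the Cholesky map by a constant times a fixed power of $\Lambda$. The Lipschitz constants in $x$ of $C$, $C^{-1}$ and $\dot C_k$ obey a bound of the same form.

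Consequently, there is a finite set $\X'\subset\X$, with $\log(2|\X'|)\lesssim\log\Lambda$, such that each $x\in\X$ has an $x'\in\X'$ satisfying
\[
\|Y(x)-Y(x')\|_\infty+\|\dot Y_k(x)-\dot Y_k(x')\|_\infty\le\Delta:=\Lambda^{-4}(1+|z|+|\zeta|)
\]
for all $\zeta$ and $k$. Let $E_{x'}$ be the event that two coordinates of $Y(x')$ are within $2\Delta$ of each other. Each difference of two coordinates is Gaussian with variance at least $2\lambda_u$. Thus
\[
\Pp(E_{x'})\le\Pp(|\zeta|^2>LM)+\frac{2L^2\Lambda^{-4}(1+|z|+\sqrt{LM})}{\sqrt{\lambda_u}}\le\frac{\Pi(z)}M .
\]
Outside $E_{x'}$, the vectors $Y(x)$ and $Y(x')$ have the same strict ordering. For $f=\rr$ or $f=\dd_k$, however ties are broken, we therefore have
\[
|f(x)-f(x')|\le J_{x'}:=\Delta+2\|\dot Y_k(x')\|_\infty\one_{E_{x'}} .
\]
By Lemma \ref{lem-single} and Cauchy--Schwarz, $\|J_{x'}\|_{\psi_2}\le\Pi(z)$ and $\E J_{x'}\le\Pi(z)/\sqrt M$. With bars denoting averages over the $M$ paths,
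\[
\sup_{x\in\X}|\bar f(x)-\E f(x)|\le\max_{x'\in\X'}\big\{|\bar f(x')-\E f(x')|+|\bar J_{x'}-\E J_{x'}|+2\E J_{x'}\big\}.
\]
The maximal inequality bounds the second moment of the right side by $\Pi(z)(\log\Lambda)/M$. Finally, average over $w_{1:L}$ and use $\E\log\Lambda\le\ell$.
\end{proof}

\subsection{Approximate subgradients}

\begin{lemma}\label{lem-convex}
Let $f:\U\to\R$ be convex and $B$-Lipschitz, and let $\eps>0$. Call $p\in\R^d$ admissible at $u$ if $|p|\le B$ and $f(u')\ge f(u)+p\cdot(u'-u)-\eps$ for all $u'\in\U$. Where $f$ is differentiable, let $R(u)$ be the supremum of $|p-\nabla f(u)|$ over admissible $p$. Then
\[
\int_\U R(u)^2\,du\le8d\,(\operatorname{diam}\U)^{d-1}B\,\eps .
\]
\end{lemma}

\begin{proof}
Let $R_k^\pm(u)\ge0$ be the supremum of $\pm(p_k-\partial_kf(u))$ over admissible $p$. The admissible pairs $(u,p)$ form a compact set, so these functions are measurable. Also $R^2\le\sum_k[(R_k^+)^2+(R_k^-)^2]$.

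Consider a line in direction $e_k$, parameterized by $t$, on which $f$ is differentiable almost everywhere. The function $s(t)=\partial_kf$ is nondecreasing along it. For $q\in\R$, put
\[
T_q=\{t:\ s(t)<q<s(t)+R_k^+(t)\},
\]
which is empty unless $|q|\le B$. Let $t<t'$ belong to $T_q$. Some $p$ admissible at $t$ has $p_k>q$. Hence $f(t')-f(t)\ge q(t'-t)-\eps$, that is, $\int_t^{t'}(q-s)\le\eps$. The integrand is positive because $s\le s(t')<q$ on this interval. Letting $t$ and $t'$ approach the extremes of $T_q$ gives $\int_{T_q}(q-s)\le\eps$. Therefore
\[
\int R_k^+(t)^2\,dt=2\int_{-B}^B\int_{T_q}(q-s(t))\,dt\,dq\le4B\eps .
\]
Reversing the line gives the same bound for $R_k^-$. Integrate over parallel lines and sum over $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-main}}

Put $Q_z(u)=-\min_xg(x,u,z)$, so that $\acqf$ equals $\E Q_Z$ plus a constant. By Lemma \ref{lem-smooth}, $Q_z$ is $\Pi(z)$-Lipschitz. Thus $\acqf$ is Lipschitz, and $\U_0$ has full measure by Rademacher's theorem.

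Suppose that $g(x,u,z)\le\min_{x'}g(x',u,z)+\gamma$, and let $p=-\nabla g(x,u,z)$. Since $Q_z(u')\ge-g(x,u',z)$, inequality \eqref{eq-taylor} gives
\begin{equation}\label{eq-envelope}
Q_z(u')\ge Q_z(u)+p\cdot(u'-u)-\gamma-\Pi(z)\,|u'-u|\,\omega(|u'-u|),\qquad u'\in\U .
\end{equation}
For parts (a) and (b), set $p^i=-\nabla g(x^i,u,Z^i)$ and $\bar p=K^{-1}\sum_ip^i$, and let $\gamma_i$ be the optimality gap of $x^i$ for $g(\cdot,u,Z^i)$. By \eqref{eq-estimator}, $\gamma_i\le\eta+2\sup_x|\bar\rr^i(x)-g(x,u,Z^i)|$. Lemma \ref{lem-uniform} therefore yields
\begin{equation}\label{eq-gaps}
\E[\gamma_i^2\mid Z^i]\le\Pi(Z^i)\,\eps^2,\qquad \|G(u)-\bar p\|_2\lesssim\eps .
\end{equation}

\emph{Part (a).} Fix $u\in\U_0$ and $0<t<\operatorname{dist}(u,\partial\U)$. Let $e$ range over $\pm e_1,\dots,\pm e_d$, and put
\[
\delta_u(t)=\max_e\Big|\frac{\acqf(u+te)-\acqf(u)}t-\nabla\acqf(u)\cdot e\Big| ,
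\]
which tends to $0$ with $t$. Let $T_e$ be the centered average of the $K$ quotients $(Q_{Z^i}(u+te)-Q_{Z^i}(u))/t$. These are independent and bounded in absolute value by $\Pi(Z^i)$, so $\|T_e\|_2\lesssim K^{-1/2}$. Averaging \eqref{eq-envelope} over $i$ gives
\[
(\bar p-\nabla\acqf(u))\cdot e\le T_e+\delta_u(t)+\frac1K\sum_{i=1}^K\Big(\frac{\gamma_i}t+\Pi(Z^i)\,\omega(t)\Big).
\]
Using both signs of every coordinate, and then \eqref{eq-gaps}, we obtain
\begin{equation}\label{eq-pointwise}
\|G(u)-\nabla\acqf(u)\|_2\lesssim K^{-1/2}+\eps+\frac\eps t+\omega(t)+\delta_u(t).
\end{equation}
Since $\E T_e=0$, the bias obeys the same bound without the term $K^{-1/2}$. Taking $t=\sqrt\eps$ proves (a).

\emph{Part (b).} Fix $\Pi_0(z)$, of the form $\Pi(z)$, such that $|\nabla g|\le\Pi_0(z)$ and the last term of \eqref{eq-envelope} is at most $\Pi_0(z)|u'-u|^2$ in size. For $f_z(u)=Q_z(u)+\Pi_0(z)|u|^2$, inequality \eqref{eq-envelope} gives
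\begin{equation}\label{eq-subgradient}
f_z(u')\ge f_z(u)+(p+2\Pi_0(z)u)\cdot(u'-u)-\gamma .
\end{equation}
Taking $\gamma=0$ shows that $f_z$ has a subgradient everywhere, so it is convex. Both its Lipschitz constant and $|p+2\Pi_0(z)u|$ are at most $B_z=\Pi_0(z)(1+2\max_\U|u|)$. Let $R_z$ be the function of Lemma \ref{lem-convex} for $f_z$, $B_z$ and $\eps$.

By Fubini's theorem, for almost every $u$, the gradient $\nabla Q_z(u)$ exists for almost every $z$. For such $u$, dominated convergence gives $\nabla\acqf(u)=\E\nabla Q_Z(u)$. Take the convex combination of $p+2\Pi_0(z)u$ and $\nabla f_z(u)$ that puts weight $\eps/\max\{\eps,\gamma\}$ on the former. By \eqref{eq-subgradient} it is admissible, so
\[
|p-\nabla Q_z(u)|\le\max\{1,\gamma/\eps\}\,R_z(u).
\]
Conditioning on $Z^i$, and using \eqref{eq-gaps} and Lemma \ref{lem-convex}, we find
\[
\int_\U\E|p^i-\nabla Q_{Z^i}(u)|^2\,du\le\E\Big[\Pi(Z)\int_\U R_Z(u)^2\,du\Big]\lesssim\eps .
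\]
Now decompose
\[
G-\nabla\acqf=(G-\bar p)+\frac1K\sum_i(p^i-\nabla Q_{Z^i})+\frac1K\sum_i(\nabla Q_{Z^i}-\E\nabla Q_Z).
\]
The three terms have integrated second moments $\lesssim\eps^2$, $\eps$ and $1/K$, by \eqref{eq-gaps}, Jensen's inequality and independence, respectively. This proves \eqref{eq-main}.

The function $\acqf(u)+\E[\Pi_0(Z)]\,|u|^2$ is convex. By Alexandrov's theorem it has a second-order expansion at almost every $u$, and there $\delta_u(t)=O(t)$. The pointwise claim follows from \eqref{eq-pointwise} with $t=t_u\sqrt\eps$, for a small constant $t_u>0$.

\emph{Part (c).} Take expectations in \eqref{eq-envelope} with $x=x^*(Z)$ and $\gamma=0$. At $u\in\U_0$, the resulting inequality forces $\nabla\acqf(u)=-\E\nabla g(x^*(Z),u,Z)$. By Lemma \ref{lem-single},
\[
\E[G(u)\mid w_{1:L}]-\nabla\acqf(u)=\E\big[(\nabla g-\nabla g_L)(x^*(Z),u,Z)\mid w_{1:L}\big].
\]
This has second moment $\lesssim1/L$, by \eqref{eq-transfer} and the first bound of Lemma \ref{lem-environment}. Given $w_{1:L}$, the $K$ summands of $G(u)$ are independent, and their second moments are $\lesssim1$ by Lemma \ref{lem-single}. Both claims follow. \qed

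\subsection{Proof of Proposition \ref{prop-lower}}

Replacing $\X$ by $\{0,1\}$ changes neither $\acqf$ nor $G$. The upper bound is therefore Proposition \ref{prop-main}(b), with $\eps=L^{-1/2}+M^{-1/2}$. For the lower bound, write $u=(t,w)$ and consider only the derivative in $t$. Abbreviate $Z=Z^1$, $\bar\rr=\bar\rr^1(1)$ and $\bar\dd=\bar\dd^1_1(1)$. Given $w_{1:L}$, the coordinate $G_1$ is an average of $K$ independent copies of
\[
X=-\one\{\bar\rr<0\}\,\bar\dd .
\]

\emph{Expansion at $t=0$.} At $t=0$ we have $Z_u=N_0$, $g(1,u,z)=0$ and $\partial_tZ_u=H(w)-\E H(w)$. By \eqref{eq-score}, $\partial_tg(1,u,z)=\kappa z$ there, where $\kappa=\operatorname{Cov}(\rho[H(W)],H(w))$. By the Cameron--Martin formula, $\kappa$ is the derivative at $s=0$ of the expected risk of $H+s\operatorname{Cov}(H(\cdot),H(w))$. The covariance takes values in $[1,2]$, so monotonicity and translation equivariance of $\rho$ give $1\le\kappa\le2$.

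Apply \eqref{eq-taylor} in both directions between $(0,w)$ and $(t,w)$. This gives $|g(1,u,z)-t\kappa z|\le\Pi(z)t^2$ and $|\partial_tg(1,u,z)-\kappa z|\le\Pi(z)t$. By Lemma \ref{lem-uniform},
\begin{equation}\label{eq-expansion}
\|\bar\rr-t\kappa Z\|_2\lesssim t^2+\eps,\qquad \|\bar\dd-\kappa Z\|_2\lesssim t+\eps .
\end{equation}
Also, $\acqf(t,w)=\E\max\{0,-g(1,u,Z)\}=t\kappa/\sqrt{2\pi}+O(t^2)$. Since $\acqf$ plus a multiple of $|u|^2$ is convex,
\begin{equation}\label{eq-true-slope}
\partial_t\acqf(t,w)\ge(2\pi)^{-1/2}-O(t)\qquad\text{on }\U_0 .
\end{equation}

\emph{Anti-concentration.} Let $\bar\rr_0$ be the value of $\bar\rr$ at the candidate $(0,w)$, with the same base samples. It is independent of $Z$ and is distributed as $M^{-1}\sum_j\widehat\rho(H^j(w_{1:L}))$, for independent copies $H^j$ of $H$. We bound the probability that it lies in an interval of length $s$ in two ways.

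First, each $H^j$ is a standard normal constant plus an independent GP. Hence $\bar\rr_0$ has an independent $N(0,1/M)$ summand, and the probability is at most $s\sqrt M$.

Second, regard $H$ as a process on $\R$. By \eqref{eq-example}, adding $s$ to every $w_l$ shifts the law of $\bar\rr_0$ by $s$. The density $p$, extended by zero, is $C^1$ and has Fisher information $\int(p')^2/p=\pi^2$. The laws of $w_{1:L}$ and of its shift are thus within total variation distance
\[
\frac s2\,\E\Big|\sum_{l=1}^L\frac{p'(w_l)}{p(w_l)}\Big|\le\frac{\pi s\sqrt L}2 .
\]
So $\Pp(\bar\rr_0\le y)-\Pp(\bar\rr_0+s\le y)\le\pi s\sqrt L/2$ for every $y$. Together, the two bounds give $\Pp(|\bar\rr_0|\le s)\lesssim s/\eps$.

\emph{Bias.} Integrating the bound on $\dot Y_1$ from Lemma \ref{lem-single} over $[0,t]$ gives $\|\bar\rr-\bar\rr_0\|_2\lesssim t$. With $s=\sqrt{t\eps}$, it follows that
\[
\Pp\big(\one\{\bar\rr<0\}\ne\one\{\bar\rr_0<0\}\big)\lesssim\frac s\eps+\frac ts=2\sqrt{t/\eps}.
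\]
Since $\E[Z\one\{\bar\rr_0<0\}]=0$, Cauchy--Schwarz and \eqref{eq-expansion} give $|\E X|\lesssim(t/\eps)^{1/4}+\eps$ for $0<t\le\eps$. Compare this with \eqref{eq-true-slope}. There is $c_1>0$ such that, for all small $\eps$, the bias of $G_1$ is at least $1/4$ in size almost everywhere on $\{0<t<c_1\eps\}$. The integrated error is therefore $\gtrsim\eps$.

\emph{Variance.} If $\one\{\bar\rr<0\}\ne\one\{Z<0\}$, then $|\kappa Z|\le|\bar\rr/t-\kappa Z|$. By \eqref{eq-expansion},
\[
\|X-\kappa\max\{0,-Z\}\|_2\lesssim t+\eps/t .
\]
The variable $\max\{0,-Z\}$ is independent of $w_{1:L}$ and has standard deviation greater than $1/2$. Fix a small $t_0>0$. For $t\in[t_0,2t_0]$ and $\eps\le t_0^2$, we get $\E\operatorname{Var}(X\mid w_{1:L})\ge1/16$, and so $\operatorname{Var}G_1\ge1/(16K)$. The integrated error is therefore also $\gtrsim1/K$. \qed

\subsection{Proof of Proposition \ref{prop-noisefree}}

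The RKHS contains the constants. The squared exponential part of the kernel has a positive spectral density, so the values and first derivatives of $H$ at distinct points are linearly independent. The assumptions follow, and $\acqf\equiv0$ because there is only one decision.

Given $w_{1:L}$, two distinct gradient samples are either independent and identically distributed, or are so conditionally on their common $Z^i$. Their expected inner product is thus nonnegative, and $\E|G|^2\ge\E|\dd|^2/(KM)$. It remains to show that $\int_\U\E|\dd|^2du=\infty$.

Let $H'$ be the derivative of $H$ at $w_1$ in the first coordinate direction $e$ of $\R^2$, and put $v_l=\langle H(w_l),H'\rangle/\|H'\|_2$. Almost surely, the $w_l$ are distinct interior points and, since $L\ge2$, $\sum_lv_l\ne0$. Fix such $w_{1:L}$.

At a candidate with environmental component $w$, the rows of $[\,b\ \ C\,]$ are the coordinates of the $H(w_l)$ in the Gram--Schmidt basis of $H(w),H(w_1),\dots,H(w_L)$. Take $w=w_1\pm\delta e$ and let $\delta\downarrow0$. This basis converges to the Gram--Schmidt basis of
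\[
H(w_1),\ \mp H',\ H(w_2),\ \dots,\ H(w_L).
\]
By stationarity, $H'\perp H(w_1)$. Hence $Y\to y\mp\zeta_1v$ in $L^2$, where $y$ is an invertible triangular linear function of $(Z,\zeta_2,\dots,\zeta_L)$ and is the same for both signs.

Suppose that $\widehat\rho(y+\zeta_1v)=\widehat\rho(y-\zeta_1v)$ almost surely. By continuity this would hold for all $(y,\zeta_1)$, so $\beta(y)^\top v=0$ whenever $y$ has no ties. Averaging over permutations of $y$ would give $\sum_lv_l=0$, a contradiction. Thus, for some $c_1>0$ and all small $\delta$, the values of $\rr$ at $w_1\pm\delta e$ differ by at least $c_1$ in $L^2$.

Join these two points by a half circle of radius $\delta$ centered at $w_1$. By Cauchy--Schwarz, the integral of $\E[|\dd|^2\mid w_{1:L}]$ along it is at least $c_1^2/(\pi\delta)$. This is not integrable in $\delta$ near $0$. \qed

\subsection{Verification of Remark \ref{rem-matern}}\label{sec-matern}

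We use the following consequence of \cite[Theorem 12.3]{Wendland}. The Gram matrix of a Mat\'ern kernel at points with pairwise distances at least $q\in(0,1]$ has smallest eigenvalue $\gtrsim q^{2\nu}$, regardless of the number of points.

Suppose that $\sigma>0$, and let $k_0$ be the prior variance. In the prior feature space, conditioning on $n+1$ noisy values replaces the identity covariance by $(I+A)^{-1}$, where $0\preceq A\preceq(n+1)k_0\sigma^{-2}I$. So $S$ dominates a constant multiple of the prior Gram matrix at $(x,w_{1:L})$. If $\sigma=0$, then $S$ is a Schur complement of the prior Gram matrix at $(x,w_{1:L})$, $u$ and the distinct previously evaluated points. Its smallest eigenvalue is at least that of the full matrix. The evaluated points are a fixed positive distance from each other and from $\U$.

In both cases $\lambda_u\gtrsim q^{2\nu}$, where $q$ is the minimum of $1$ and the distances from each $w_l$ to the other $w_m$ and to the environmental components of $u$ and of the data. This $q$ does not depend on $x$. A bounded density gives $\Pp(q<s)\lesssim L^2s$ for $s\le1$, uniformly in $u$. Hence $\E\log(1/q)\lesssim\log(2L)$, which proves the bound on $\ell$ and the positive definiteness of $S$.

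Finally, let $\sigma=0$ and let $x_1,\dots,x_n$ be the evaluated decisions. The prior RKHS is a Sobolev space, and the posterior RKHS consists of its members that vanish at the evaluated points. It therefore contains $\prod_{m\le n}|x-x_m|^2$ times a smooth cutoff equal to one on $\mathcal D$. This function has the properties required by Assumption \ref{as-noise}. \qed

\end{document}
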